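\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\tz}{\theta^{(0)}}
\newcommand{\tone}{\theta^{(1)}}
\newcommand{\Tz}{\Theta^{(0)}}
\newcommand{\Tone}{\Theta^{(1)}}

\begin{document}
\title{A Short Proof of Asymptotic Optimality in the Search for a Change Point Anomaly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $M$ processes becomes anomalous at an unknown time, and must be identified by probing one process at a time. The normal and abnormal distributions have unknown parameters in a finite set. The main theorem of Didi, Gafni, and Cohen states that their SCPA algorithm asymptotically minimizes the Bayes risk for this problem as the sampling cost tends to zero.

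We give a short, self-contained proof that covers unknown and known normal parameters together. The search splits into cycles. One random walk maximum bounds the length of a cycle, one martingale bounds its error probability, and the number of post-change cycles has a geometric tail. A change of measure gives the matching lower bound. We also make explicit the conditions that the original statement needs, and show that none can be omitted.
\end{abstract}

\begin{IEEEkeywords}
Anomaly detection, change point detection, controlled sensing, adaptive likelihood ratio.
\end{IEEEkeywords}

\section{Introduction}
A decision maker monitors $M$ processes, called cells, and probes one of them at each time step. At an unknown deterministic time $\tau_c$, the parameter of one cell, the target, moves from a normal set $\Tz$ to a value $\tone$ in an abnormal set $\Tone$. The decision maker must stop and name the target. A premature or incorrect declaration costs $1$, and each step of delay costs $c$.

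Didi, Gafni, and Cohen \cite{DGC} introduced this problem and the Searching for Change Point Anomaly (SCPA) algorithm. Their main theorem says that, when the change is not too late, the risk of SCPA and the optimal risk are both asymptotic to
\[
\frac{-c\log c}{\min_{\varphi\in\Tz}D(\tone\|\varphi)}\qquad\text{as }c\to0,
\]
where $D(\cdot\|\cdot)$ is the Kullback--Leibler (KL) divergence. A second theorem treats a known normal parameter. This paper gives a simpler proof of both, for the same algorithm and threshold.

\subsection{Main Results}
The proof in \cite{DGC}, the only earlier one known to us, studies the time after which all estimates in the search remain correct. An analysis of seven cases gives this time a tail of order $e^{-\gamma\sqrt n}$. A second case analysis bounds the remaining time until stopping. The argument is then extended to unknown normal parameters, and the lower bound is quoted from \cite{CZ}.

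First, we replace these steps with an estimate for a single cell. Let $G$ be the largest amount by which its log-likelihood ratios ever fall below $(1-\epsilon)$ times their linear drift. This one integrable variable controls both the last estimation error and the growth of the test statistic. It therefore handles visits to normal cells, abandoned visits to the target, the final visit, and the visit that straddles the change point, all at once. Each post-change cycle ends the search with probability bounded away from zero, so the delay and error bounds follow by summing expectations over cycles. We also prove the lower bound directly. The only tools are Ville's inequality and the chain rule and data processing inequality for KL divergence.

Second, we make the statement precise, since it is false if read without qualification. Three points are involved.
\begin{enumerate}
\item SCPA must be able to select the target and stay on it. We give a condition for this (Assumption 2) that is \emph{necessary and sufficient} for the claimed risk formula. It holds in all the models simulated in \cite{DGC}.
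\item The model in \cite{DGC} takes $M$ to be large. We give an explicit threshold, needed only for the comparison with other strategies.
\item When the normal parameters are unknown, the infimum must exclude strategies that work only for their true values. We follow Chernoff's convention \cite{Ch}. When the normal parameter is known, no strategy is excluded.
\end{enumerate}
Section \ref{sec:examples} gives a counterexample for each point. The proof also relaxes the condition $\tau_c=O((-\log c)^{1-\delta})$ of \cite{DGC} to $\tau_c=o(-\log c)$.

\subsection{Related Work}
The problem belongs to Chernoff's sequential design of experiments \cite{Ch}, where the last time of a wrong estimate already plays a central role. For an anomaly present from the start, Cohen and Zhao \cite{CZ} found the asymptotically optimal risk under simple hypotheses. Hemo, Gafni, Cohen, and Zhao \cite{HGCZ} treated composite hypotheses under an explicit large-$M$ condition, and their algorithm is the predecessor of SCPA. The adaptive likelihood ratio martingale is due to Robbins and Siegmund \cite{RS}, and Pavlov \cite{Pav} used it for composite hypotheses. Our Lemma \ref{lem:error} is this argument, also used in \cite{HGCZ,DGC}, with a correction for the first sample.

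Viewing a change detector as a sequence of restarted tests goes back to Page \cite{Page}. Restart procedures under sampling constraints were analyzed by Xu, Mei, and Moustakides \cite{XMM}, Xu and Mei \cite{XM}, and Chaudhuri, Fellouris, and Tajer \cite{CFT}. We take from this line of work the idea of counting visits until one is never abandoned. Those papers concern CUSUM-type rules with known pre-change laws and a run length constraint, so their results do not apply to SCPA. Our tail bound for a random walk maximum is the classical Lundberg inequality.

The lower bound uses the alternatives behind the rate in \cite{CZ}, and the form of the change of measure argument given by Kaufmann, Capp\'e, and Garivier \cite{KCG}. Comparison with a law under which the change has not yet occurred is standard; see Lai \cite{Lai} and, for composite pre-change classes, Ram and Ramdas \cite{RR}. Our contribution is the reduction of the SCPA analysis to these classical tools, chiefly through Lemma \ref{lem:length}.

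\section{System Model and Problem Formulation}
We use the setting analyzed in \cite{DGC}: one anomaly, one probe per step, and a finite parameter space.

\subsection{System Model}
Let $\Tz$ and $\Tone$ be disjoint subsets of a finite set $\Theta$, which indexes densities $f(\cdot|\theta)$. Write
\[
\ell^{(\theta,\varphi)}(y)\triangleq\log\frac{f(y|\theta)}{f(y|\varphi)},
\]
so that $D(\theta\|\varphi)$ is the mean of $\ell^{(\theta,\varphi)}$ under $f(\cdot|\theta)$. As in the proofs of \cite{DGC}, $0<D(\theta\|\varphi)<\infty$ for $\theta\ne\varphi$. We may therefore take all densities to be positive on a common set.

There are $M\ge2$ cells, and cell $j$ has a normal parameter $\lambda_j\in\Lambda$. Here $\Lambda=\Tz$ when there is no side information, and $\Lambda=\{\tz\}\subseteq\Tz$ when the normal parameter is known. Put $\blam=(\lambda_1,\dots,\lambda_M)$ and fix $\tone\in\Tone$.

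Hypothesis $H_m$ has prior probability $\pi_m>0$, law $\bP_m$, and expectation $\bE_m$. Under it the variables $y_j(n)$, $1\le j\le M$, $n\ge1$, are independent. The variable $y_j(n)$ has parameter $\tone$ if $j=m$ and $n\ge\tau_c$, and parameter $\lambda_j$ otherwise. We take $\tau_c\ge1$, so $\tau_c=1$ means that the anomaly is present from the start.

A strategy $\Gamma$ chooses each probe from past observations, possibly with randomization. It stops at a stopping time $\tau$ and declares a cell $\delta$.

\subsection{Objective}
The error probability under $H_m$ is
\[
\alpha_m\triangleq\bP_m(\tau<\tau_c)+\bP_m(\tau_c\le\tau<\infty,\ \delta\ne m).
\]
With $P_e(\Gamma;\tau_c)\triangleq\sum_m\pi_m\alpha_m$, the Bayes risk is
\[
R(\Gamma;\tau_c)\triangleq P_e(\Gamma;\tau_c)+c\sum_m\pi_m\bE_m(\tau-\tau_c)^+ .
\]
Throughout, $0<c<1$ and
\[
b\triangleq-\log c,\qquad D\triangleq\min_{\varphi\in\Lambda}D(\tone\|\varphi).
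\]
Limits are taken as $c\to0$, and $u\sim v$ means $u/v\to1$.

The risk depends on the unknown $\blam$. Chernoff \cite{Ch} deals with this by comparing strategies whose risk is $O(cb)$ at every parameter value. We allow the following larger class.

\begin{definition}
A strategy $\Gamma$ is \emph{reliable at $t$} if $P_e(\Gamma;t)\le cb^3$ for every $\blam\in\Lambda^M$.
\end{definition}

Competing strategies may depend on $\tone$ and $\tau_c$. SCPA uses neither.

\section{The SCPA Algorithm}
For a sequence $z_1,z_2,\dots$, let $\hat\theta_n$ and $\hat\varphi_n$ be the maximum likelihood estimates (MLEs) from $z_1,\dots,z_n$ over $\Theta$ and over $\Lambda$, respectively. Ties are broken in a fixed order. Define
\begin{equation}\label{eq:S}
S_n\triangleq\sum_{t=2}^n\log\frac{f(z_t|\hat\theta_{t-1})}{f(z_t|\hat\varphi_n)} .
\end{equation}
We write $\Pr_\theta$ for the law under which the $z_t$ are i.i.d.\ with parameter $\theta$.

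\subsection{Description of the Algorithm}
In this notation, the algorithm of \cite{DGC} is as follows.
\begin{enumerate}
\item \emph{Exploration.} Probe every cell once, and compute each cell's MLE from that sample. Repeat this \emph{round} until exactly one cell $j$ has its MLE outside $\Tz$. Let $T$ be the time at which that round ends, and set $z_t=y_j(T+t)$ for $t\ge1$.
\item \emph{Exploitation.} Observe the next sample $z_n$. If $\hat\theta_n\in\Tz$, abandon cell $j$ and return to Phase 1.
\item \emph{Sequential testing.} Otherwise, stop and declare $j$ if $S_n\ge b$, and return to Phase 2 if $S_n<b$.
\end{enumerate}

\subsection{Insights and Discussion}
Call an uninterrupted stay in Phases 2 and 3 a \emph{run}. A \emph{cycle} is one round together with the run that it starts, if any. No data pass from one cycle to the next, so it suffices to analyze one run and count the cycles.

The estimate $\hat\varphi_n$ uses $z_1$, whereas the sum \eqref{eq:S} omits it. Thus $\hat\varphi_n$ need not minimize that sum over $\Lambda$, although the error analysis in \cite{DGC} treats it as a minimizer. Lemma \ref{lem:error} repairs this at the cost of a factor $|\Lambda|$.

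Phase 1 may also use the last $N$ samples of each cell. The analysis in \cite{DGC} takes $N=1$, as we do. Remark \ref{rem:N} extends our proof to every fixed $N$.

\section{Performance Analysis}
Let $R^*$ denote the Bayes risk of SCPA.

\smallskip\noindent\textbf{Assumption 1:} $\tau_c=o(-\log c)$.

\smallskip\noindent\textbf{Assumption 2:}
(a) $\Pr_\lambda(\hat\theta_1\in\Tz)>0$ for every $\lambda\in\Lambda$.
(b) $\rho\triangleq\Pr_{\tone}(\hat\theta_n\notin\Tz\text{ for all }n\ge1)>0$.

\smallskip
Assumption 1 is weaker than its counterpart in \cite{DGC}. Assumption 2 is not stated there, but it excludes only models in which the claimed theorem fails.

\begin{proposition}\label{prop}
If Assumption 2 fails, then $R^*/(cb)\to\infty$ for $\tau_c=1$ and some $\blam\in\Lambda^M$. Assumption 2 holds if each $\theta\in\Lambda\cup\{\tone\}$ is the unique maximizer of $f(y|\cdot)$ on a set of $y$ of positive measure.
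\end{proposition}

The proof is in Appendix \ref{app:prop}, and the theorems do not depend on it. We quantify the requirement in \cite{DGC} that $M$ be large by
\begin{equation}\label{eq:large}
(M-1)D\ \ge\ \max_j D(\lambda_j\|\tone).
\end{equation}

\subsection{Search without Side Information}
\begin{theorem}\label{thm1}
Let $\Lambda=\Tz$, and let Assumptions 1 and 2 hold. For every $\blam\in\Lambda^M$ satisfying \eqref{eq:large},
\[
R^*\sim\frac{-c\log c}{\min_{\varphi\in\Tz}D(\tone\|\varphi)}\sim\inf_\Gamma R(\Gamma;\tau_c),
\]
where the infimum is over strategies reliable at $\tau_c$. The first equivalence also holds without \eqref{eq:large}. So does the second, if the infimum is over strategies reliable at both $\tau_c$ and $\lceil b^2\rceil$. SCPA belongs to both classes for small $c$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:thm1}.
\end{proof}

\subsection{Search under a Known Model of Normality}
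\begin{theorem}\label{thm2}
Let $\Lambda=\{\tz\}$, and let Assumptions 1 and 2 and \eqref{eq:large} hold. Then
\[
R^*\sim\frac{-c\log c}{D(\tone\|\tz)}\sim\inf_\Gamma R(\Gamma;\tau_c),
\]
where the infimum is over all strategies. The first equivalence also holds without \eqref{eq:large}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:thm2}.
\end{proof}

\section{Examples}\label{sec:examples}
\emph{Standard models.} For exponential densities with finitely many rates, as simulated in \cite{DGC}, the rate $\theta$ is the unique one-sample MLE near $y=1/\theta$. For Gaussian densities with a common variance, the mean $\theta$ is the unique one-sample MLE near $y=\theta$. By Proposition \ref{prop}, Assumption 2 holds in both families for every choice of $\Tz$ and $\Tone$.

\emph{Assumption 2 can fail.} Let $f(y|\theta)=1+\theta(2y-1)$ on $[0,1]$, with $\Tz=\{-\frac12,\frac12\}$ and $\Tone=\{0\}$. The one-sample MLE lies in $\Tz$ almost surely. SCPA never leaves Phase 1, so $R^*=\infty$ for every $M$.

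\emph{A condition on $M$ is needed.} For $\tau_c=1$ and $\blam=(\tz,\dots,\tz)$, Theorem 1 of \cite{CZ} shows that the infimum over all strategies is asymptotic to
\[
\frac{cb}{\max\{D(\tone\|\tz),\ D(\tz\|\tone)/(M-1)\}} .
\]
Hence \eqref{eq:large} is exactly the condition required in Theorem \ref{thm2}.

\emph{The infimum in Theorem \ref{thm1} needs a restriction.} Take an exponential model with $\blam=(\tz,\dots,\tz)$, where $\tz$ does not minimize $D(\tone\|\cdot)$ over $\Tz$. The version of SCPA that is given $\tz$ is a strategy, and by Theorem \ref{thm2} it beats the constant in Theorem \ref{thm1}. With unrestricted infima, the two theorems would contradict each other. If instead every $\lambda_j$ is a minimizer, the restriction can be dropped (Appendix \ref{app:thm1}).

\section{Conclusion}
After the change point, SCPA performs a bounded expected number of cycles. Only the last run takes time of order $-\log c$, and each run errs with probability $O(c)$. These facts and one change of measure establish its asymptotic optimality, with or without knowledge of the normal parameter.

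\section{Appendix}
We prove Theorem \ref{thm2} first. The lemmas are stated for general $\Lambda$, so they also give Theorem \ref{thm1}. We use Ville's inequality \cite{Ville}: a nonnegative supermartingale with initial mean $v$ ever reaches $u>0$ with probability at most $v/u$.

\subsection{Proof of Theorem \ref{thm2}}\label{app:thm2}
Fix $\epsilon\in(0,1)$ and put $d=(1-\epsilon)D$. Constants $C$ may change from line to line. They depend on the model and on $\epsilon$, but not on $c$ or $\tau_c$. Let
\[
\Delta(y)\triangleq\max_{\theta,\varphi\in\Theta}\ell^{(\theta,\varphi)}(y),\quad
\mu\triangleq\max_{\theta\in\Theta}\int\Delta(y)f(y|\theta)\,dy .
\]
For each $\theta$ we have $\Delta\le2\sum_\varphi|\ell^{(\theta,\varphi)}|$, so finiteness of the divergences gives $\mu<\infty$. Every $D(\theta\|\varphi)$ is at most $\mu$.

The first lemma bounds the length of a run. Its fixed prefix will hold any samples taken before the change.

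\begin{lemma}\label{lem:length}
Let $z_1,\dots,z_k$ be fixed, where $k\ge0$, and let $z_{k+1},z_{k+2},\dots$ be i.i.d.\ with parameter $\theta$. Put $U=\sum_{t\le k}(\mu+\Delta(z_t))$. There is a random variable $W\ge0$ with $\bE W\le C(1+U)$ such that
\begin{enumerate}
\item[(i)] $\hat\theta_n=\theta$ for all $n>W$;
\item[(ii)] if $\theta=\tone$, then $S_n\ge d(n-W)$ for all $n\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L_n(\varphi)=\sum_{t\le n}\ell^{(\theta,\varphi)}(z_t)$ and
\[
G=\max_{\varphi\ne\theta}\ \sup_{n\ge0}\ \{(1-\epsilon)nD(\theta\|\varphi)-L_n(\varphi)\}\ \ge0 .
\]
For each $\varphi$, the first $k$ increments of the expression in braces contribute at most $U$. The later increments $\xi$ are i.i.d., with $\bE\xi<0$ and $\bE e^{\xi}=e^{(1-\epsilon)D(\theta\|\varphi)}<\infty$. Hence $\bE e^{s\xi}\le1$ for some $s>0$. By Ville's inequality, their partial sums ever exceed $x$ with probability at most $e^{-sx}$. Thus $\bE G\le U+C$.

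Let $a=(1-\epsilon)\min_{\psi\ne\varphi}D(\psi\|\varphi)$, so that $0<a\le d$. If $n>G/a$, then $L_n(\varphi)>0$ for all $\varphi\ne\theta$, and so $\hat\theta_n=\theta$.

Consequently, the indicators $I_1=1$ and $I_t=\mathbf 1\{\hat\theta_{t-1}\ne\theta\}$, $t\ge2$, sum to at most $1+G/a$. For $t>k$, the sample $z_t$ is independent of $I_t$. Therefore $V=\sum_{t\ge1}I_t\Delta(z_t)$ satisfies
\[
\bE V\le U+\mu(1+\bE G/a).
\]
The sums $S_n$ and $L_n(\hat\varphi_n)$ differ only in terms with $I_t=1$, each by at most $\Delta(z_t)$. For $\theta=\tone$ this gives
\[
S_n\ge L_n(\hat\varphi_n)-V\ge dn-G-V .
\]
Take $W=(G+V)/a$.
\end{proof}

\begin{lemma}\label{lem:error}
For $\lambda\in\Lambda$, $\Pr_\lambda(S_n\ge b\text{ for some }n)\le|\Lambda|c$.
\end{lemma}
\begin{proof}
Since $\hat\varphi_n$ has likelihood at least that of $\lambda$,
\begin{align*}
e^{S_n}&=\frac{f(z_1|\hat\varphi_n)\prod_{t=2}^nf(z_t|\hat\theta_{t-1})}{\prod_{t=1}^nf(z_t|\hat\varphi_n)}\\
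&\le\frac{\sum_{\varphi\in\Lambda}f(z_1|\varphi)}{f(z_1|\lambda)}\prod_{t=2}^n\frac{f(z_t|\hat\theta_{t-1})}{f(z_t|\lambda)} .
\end{align*}
The right side is a nonnegative martingale of mean $|\Lambda|$. Apply Ville's inequality at level $e^b=1/c$.
\end{proof}

\begin{lemma}\label{lem:upper}
Under Assumption 2, for all $m$, $\blam$, and $\tau_c\ge1$, SCPA satisfies
\[
\bE_m(\tau-\tau_c)^+\le b/d+C\tau_c,\qquad\alpha_m\le Cc\,\tau_c .
\]
\end{lemma}
\begin{proof}
Number the cycles that begin at or after time $\tau_c$ as $1,\dots,\nu$. Let cycle $0$ be the earlier cycle still in progress at time $\tau_c$, if there is one.

Suppose cycle $i$ has a run, on cell $j$ after time $T$. Consider the whole sequence $z_t=y_j(T+t)$, observed or not, and let $k=(\tau_c-1-T)^+$. Given the observations up to time $T+k$, its first $k$ terms are fixed and the rest are i.i.d. Let $W_i$ be the variable supplied by Lemma \ref{lem:length}. Put $W_i=0$ if there is no such run.

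By (i), a run on a normal cell, or an abandoned run on the target, takes at most $W_i+1$ samples. By (ii), any other run stops the search within $b/d+W_i+1$ samples. The search stops only once, so
\begin{equation}\label{eq:path}
(\tau-\tau_c)^+\le\frac bd+\sum_{i=0}^{\nu}(M+1+W_i).
\end{equation}

Given the past, a cycle $i\ge1$ selects the target and has $\hat\theta_n\notin\Tz$ for all $n$ with probability
\[
p=\rho\,\Pr\nolimits_{\tone}(\hat\theta_1\notin\Tz)\prod_{j\ne m}\Pr\nolimits_{\lambda_j}(\hat\theta_1\in\Tz)>0 .
\]
Such a cycle is the last one. Hence $\bE_m\nu\le1/p$.

For $i\ge1$ the prefix is empty, and the event $\{\nu\ge i\}$ is decided before cycle $i$ begins. Thus $\bE_m[W_i\mathbf 1\{\nu\ge i\}]\le C\,\bP_m(\nu\ge i)$, and these terms sum to at most $C/p$. The prefix of cycle $0$ consists of samples observed before $\tau_c$. The sum of $\mu+\Delta$ over all samples observed before $\tau_c$ has mean at most $2\mu\tau_c$, so $\bE_mW_0\le C\tau_c$. Taking expectations in \eqref{eq:path} proves the delay bound.

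An error requires some run to reach the threshold using only samples with its cell's normal parameter. Given the past at the start of that run, this has probability at most $|\Lambda|c$ by Lemma \ref{lem:error}. There are at most $\tau_c+\nu$ runs, so $\alpha_m\le|\Lambda|c(\tau_c+1/p)$.
\end{proof}

The count of cycles also recovers the bounded post-change exploration time of \cite{DGC}: its mean is at most $M(1+1/p)$.

\begin{lemma}\label{lem:lower}
Let Assumption 1 hold, and let $\Gamma$ be reliable at $\tau_c$. Suppose that \eqref{eq:large} holds, or that $\Gamma$ is also reliable at $h=\lceil b^2\rceil$. Then, for every $m$ and uniformly in $\Gamma$,
\[
\bE_m(\tau-\tau_c)^+\ge(1-o(1))\,b/D .
\]
\end{lemma}
\begin{proof}
Let $x_j$ be the $\bP_m$-expected number of probes of cell $j$ at times after $\tau_c$. The expected delay is $x=\sum_jx_j$, and we may assume $x\le b/D$. By Markov's inequality, the event $A=\{\tau<h,\ \delta=m\}$ satisfies
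\[
\bP_m(A)\ge1-\alpha_m-(\tau_c+x)/h=1-o(1).
\]

Choose $\varphi^*\in\Lambda$ with $D(\tone\|\varphi^*)=D$. Define laws $\bQ_1,\dots,\bQ_M$ in which $\lambda_m$ is replaced by $\varphi^*$. For $j\ne m$, $\bQ_j$ is the law of $H_j$ with change point $\tau_c$. The law $\bQ_m$ is that of $H_m$ with change point $h$. Under each of them $A$ is an error. Hence $\bQ_j(A)\le cb^3/\pi_j$ for $j\ne m$, and also for $j=m$ if $\Gamma$ is reliable at $h$.

For any such $j$, let $K_j$ be the KL divergence between the laws, under $\bP_m$ and $\bQ_j$, of the record of the search up to time $\min(\tau,h-1)$. Data processing, applied to the indicator of $A$, gives
\[
K_j\ge-\bP_m(A)\log\bQ_j(A)-\log2\ge(1-o(1))b .
\]
By the chain rule, $K_j$ is the expected sum of the divergences of the individual probes. Each probe up to time $\tau_c$ contributes at most $\mu$, and afterwards only cells $m$ and $j$ contribute. Thus
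\[
K_j\le\mu\tau_c+Dx_m+D(\lambda_j\|\tone)\,x_j\mathbf 1\{j\ne m\}.
\]
If \eqref{eq:large} holds, average over the $M-1$ indices $j\ne m$. If $\Gamma$ is reliable at $h$, take $j=m$. Either way, $(1-o(1))b\le\mu\tau_c+Dx$. Since $\tau_c=o(b)$, the lemma follows.
\end{proof}

We now complete the proof. Lemma \ref{lem:upper} and Assumption 1 give $\limsup R^*/(cb)\le1/d$ for every $\epsilon$, and hence
\begin{equation}\label{eq:upper}
R^*\le(1+o(1))\,cb/D .
\end{equation}
For every strategy covered by Lemma \ref{lem:lower}, uniformly,
\begin{equation}\label{eq:lower}
R(\Gamma;\tau_c)\ge(1-o(1))\,cb/D .
\end{equation}
The error bound in Lemma \ref{lem:upper} shows that SCPA is reliable at both $\tau_c$ and $h$ for small $c$. So \eqref{eq:lower} applies to SCPA, and $R^*\sim cb/D$ for every $M$.

When $\Lambda=\{\tz\}$ there is only one $\blam$. A strategy that is not reliable at $\tau_c$ then has risk above $cb^3$. Under \eqref{eq:large}, the bound \eqref{eq:lower} therefore holds for all strategies. This proves Theorem \ref{thm2}.\hfill$\square$

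\subsection{Proof of Theorem \ref{thm1}}\label{app:thm1}
Take $\Lambda=\Tz$. The bounds \eqref{eq:upper} and \eqref{eq:lower}, and the reliability of SCPA, were proved for general $\Lambda$. The two classes in Theorem \ref{thm1} are the two cases of Lemma \ref{lem:lower}, and both contain SCPA. This proves the theorem.\hfill$\square$

If every $\lambda_j$ minimizes $D(\tone\|\cdot)$ over $\Tz$, we may take $\varphi^*=\lambda_m$ in Lemma \ref{lem:lower}. Under \eqref{eq:large}, its proof then uses the error probability only at the true $\blam$. As in Theorem \ref{thm2}, the infimum may then be taken over all strategies.

\begin{remark}\label{rem:N}
\normalfont
Both theorems hold when Phase 1 uses the last $N$ samples of each cell. Only the bound on $\bE_m\nu$ changes. By Assumption 2, choose $\psi_j\in\Tz$ for $j\ne m$, and $\psi_m\notin\Tz$, such that a post-change sample of any cell $j$ has one-sample MLE $\psi_j$ with probability at least some $q>0$. Samples that share a one-sample MLE also have it as their joint MLE. Start at any post-change cycle. As long as the samples have these MLEs, runs on normal cells last one step, and the target is selected within $N$ rounds. So each block of $N$ such cycles ends the search with conditional probability at least $\rho q^{N(M+1)}$, and $\bE_m\nu$ remains bounded.
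\end{remark}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}
Let $\tau_c=1$. If (a) fails at $\lambda$, take $\blam=(\lambda,\dots,\lambda)$. Almost surely, every normal cell has its MLE outside $\Tz$ in every round, so the target is never selected. The search either errs or never stops, and $R^*\ge1$.

Suppose (b) fails. For the sequence of a run, let $\sigma$ be the first $n$ with $\hat\theta_n\in\Tz$. It is almost surely finite on the target, so Lemma \ref{lem:length}(i) gives $\sigma\le W+1$ on every cell. Since $\sigma$ is a stopping time, $Y=\sum_{t\le\sigma}\Delta(z_t)$ has mean at most $\mu\bE\sigma<\infty$. The law of $Y$ does not depend on $c$, and a declaration requires $Y\ge b$. Each cycle thus ends the search with probability $o(1/b)$. The expected number of cycles divided by $b$ tends to infinity, and so does $R^*/(cb)$.

Finally, assume the unique maximizer condition. Part (a) is immediate. For (b), choose $\eta>0$ such that
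\[
B=\{y:\ell^{(\tone,\varphi)}(y)\ge\eta\text{ for all }\varphi\ne\tone\}
\]
has positive measure. Let $G$ be as in Lemma \ref{lem:length}, with $\theta=\tone$ and no prefix. Choose an integer $r$ with $\Pr_{\tone}(G<r\eta)>0$. With positive probability, $z_1,\dots,z_r\in B$ and the sequence $z_{r+1},z_{r+2},\dots$ has $G<r\eta$. On this event $L_n(\varphi)>0$ for all $n\ge1$ and all $\varphi\ne\tone$. Hence $\rho>0$.\hfill$\square$

\end{document}
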